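\documentclass[twocolumn,3p]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\parskip\smallskipamount

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\qed\par\smallskip}

\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}

\begin{document}

\title{Lower Bounds for the Symmetry Rule on\\ Circuit Encodings of Symmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kauers and Seidl refuted a QBF encoding of parity with linearly many steps of
Q-Res+S, which is Q-resolution with the symmetry rule. We show that parity is an
exception. Fix $\delta>0$ and let $f$ be a symmetric Boolean function of $n$
variables, other than parity and its negation, whose value changes at some
Hamming weight between $\delta n$ and $(1-\delta)n$. The refutation length,
minimized over all circuit encodings of $f$ with fan-in~$k$, is $2^{\Theta(n/k)}$
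for $2\le k\le c\sqrt n$, where $c>0$ depends on~$\delta$. Formula size plus
refutation length, minimized over all encodings that unit propagation can
evaluate, is $2^{\Theta(\sqrt n)}$. Without this condition on the encoding,
polynomial size is possible.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A standard way to obtain a hard Quantified Boolean Formula (QBF) is to take the
false statement $\exists x_1\dots x_n\forall a.\ a\ne f(x_1,\dots,x_n)$ and to bring
it into clausal form by means of a circuit for~$f$~\cite{BCJ,BBCP}. If $f$ is
parity, the calculus Q-Res~\cite{KKF} needs exponentially many steps to refute
the result. Kauers and Seidl~\cite{KS} showed that linearly many steps suffice in
Q-Res+S, which has in addition the symmetry rule of~\cite{Kri,Urq}. Functions
such as majority or divisibility of the weight by~$3$ are also invariant under
all permutations of their arguments, so one may hope that they become easy too
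if the circuit is chosen well. We show that they do not, and we determine how
much can be gained.

Fix $\delta>0$, and let $f$ be a symmetric function, other than parity and its
negation, whose value changes at a weight between $\delta n$ and $(1-\delta)n$.
We obtain the following results for Q-Res+S (cf.~Section~\ref{sec:cons}).
\begin{itemize}
\item For $2\le k\le c\sqrt n$, with $c>0$ depending on~$\delta$, every circuit
  of fan-in~$k$ gives a formula that needs $2^{\Omega(n/k)}$ steps. The size, the
  depth and the gate functions of the circuit are arbitrary.
\item For every encoding that unit propagation can evaluate, formula size plus
  number of steps is $2^{\Omega(\sqrt n)}$. This includes circuits of unbounded
  fan-in.
\end{itemize}
In Section~\ref{sec:upper}, we match both bounds up to the constant in the
exponent, and we show that the condition on unit propagation cannot be dropped.

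The earlier lower bounds for Q-Res+S and its extensions that we know
of~\cite{KS,BB,SSS} modify a hard formula until its symmetries are gone or
useless, and then invoke a bound for a calculus without symmetries.
Propositional separations follow a similar pattern~\cite{Urq,Sze,Gae}. Here the
encoding may instead be chosen in favor of the prover, and it may have far more
than $2^n$ symmetries. We turn refutations into decision lists that query whole
orbits of subcubes (Section~\ref{sec:lists}). Such lists are long unless the
group involves a large alternating group (Section~\ref{sec:groups}), and the
latter forces the encoding to be large (Section~\ref{sec:enc}).

We use the following conventions. The matrix $\phi$ of a QBF is a set of
non-tautological clauses, and its size $|\phi|$ is the number of literal
occurrences. A \emph{symmetry} is a permutation of the literals that commutes
with negation, keeps every variable in its quantifier block, and maps $\phi$
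onto itself. A refutation in Q-Res+S leads from $\phi$ to the empty clause by
steps of three kinds.
\begin{enumerate}
\item[R] $C\lor x$ and $C'\lor\bar x$ yield $C\lor C'$, if $x$ is existential
  and the result is not a tautology.
\item[U] $C\lor l$ yields $C$, if $l$ is universal and all existential
  variables of $C$ precede it in the prefix.
\item[S] $C$ yields $\sigma(C)$, if $\sigma$ is a symmetry.
\end{enumerate}
Q-Res has only R and~U. The \emph{weight} of an assignment is its number of
ones. A \emph{restriction} is a partial assignment, and its total extensions
form a \emph{subcube}. Logarithms are to base~$2$.

\section{Formula Families}\label{sec:families}

\begin{defn}
A function $f\colon\{0,1\}^n\to\{0,1\}$ is \emph{symmetric} if it has the same
value $f_w$ on all assignments of weight~$w$. A \emph{jump} is a number $w$ with
$f_w\ne f_{w+1}$. We call $f$ \emph{$\delta$-central} if it has a jump $w$ with
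$\delta n\le w\le(1-\delta)n$. The \emph{parity functions} are
$x_1\oplus\dots\oplus x_n$ and its negation.
\end{defn}

From now on, $f$ is symmetric and not constant, and $n\ge2$. In particular, $f$
depends on all its variables.

\begin{defn}
An \emph{encoding} of $f$ is a QBF
\[
 \exists x_1\dots x_n\,\forall a\,\exists y_1\dots y_s.\ \phi
\]
such that for all $\alpha\in\{0,1\}^n$ and $e\in\{0,1\}$, the formula
$\phi(\alpha,e,y)$ is satisfiable if and only if $e\ne f(\alpha)$. It is
\emph{propagating} if unit propagation refutes $\phi(\alpha,f(\alpha),y)$ for
every~$\alpha$.
\end{defn}

\begin{defn}[cf.~\cite{BCJ,BBCP}]
A \emph{circuit encoding of fan-in~$k$} is an encoding with the following
clauses:
\begin{itemize}
\item $(a\lor y_s)$ and $(\bar a\lor\bar y_s)$;
\item for $j=1,\dots,s$, a set $\phi_j$ equivalent to $y_j\leftrightarrow g_j$.
  Here $g_j$ is a function of at most $k$ \emph{arguments} among
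  $x_1,\dots,x_n,y_1,\dots,y_{j-1}$ that depends on each of them. Every clause of
  $\phi_j$ contains $y_j$ or $\bar y_j$, and its other variables are arguments
  of~$g_j$.
\end{itemize}
\end{defn}

All encodings are false, and circuit encodings are propagating. A chain of
binary XOR gates gives a circuit encoding of parity. The linear refutation
in~\cite{KS} is written for a variant with two universal variables, and it
carries over to this encoding by deleting the extra universal literals. It uses
symmetries that negate a single~$x_i$. No other symmetric function has these.

\begin{prop}\label{prop:flip}
Let $\Gamma$ be the group of symmetries of an encoding of~$f$, and let
$\Gamma^+$ consist of those that map $\{x_1,\dots,x_n\}$ onto itself. Then
$\Gamma^+$ fixes the literal~$a$. If $f$ is not a parity function, then
$\Gamma^+$ has index at most~$2$ in~$\Gamma$.
\end{prop}
\begin{proof}
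A symmetry acts on $\{0,1\}^n$ by permuting the coordinates and adding a
vector~$v$. This action negates $f$ if the symmetry negates~$a$, and preserves
$f$ otherwise. As $f$ is symmetric, the first claim follows. Moreover, $v$
belongs to the set $V$ of vectors for which $f(\alpha\oplus v)\oplus f(\alpha)$
is independent of~$\alpha$.

The set $V$ is a linear space closed under permutations of the coordinates. If
$v_i\ne v_j$, adding $v$ to its image under $(i\ j)$ shows that $V$ contains the
vector with ones exactly at $i$ and~$j$. The constant belonging to this vector
is~$0$, as we see by taking $\alpha_i\ne\alpha_j$. Then $f_w=f_{w+2}$ for
all~$w$, and $f$ is a parity function. For any other~$f$, a symmetry therefore
negates all of the $x_i$ or none.
\end{proof}

We call the group $G\le\Sym_n$ induced by $\Gamma^+$ on $x_1,\dots,x_n$ the
\emph{input group} of the encoding.

\section{Decision Lists}\label{sec:lists}

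Refutations in Q-Res yield decision lists for the universal
variables~\cite{BJ,BCJ}. The symmetry rule leads to lists of the following kind.

\begin{defn}
Let $H\le\Sym_n$. An \emph{$H$-query} is the union of all images of one subcube
under~$H$. An \emph{$H$-list} for $f$ of length $L$ is a sequence of $H$-queries
$Z_1,\dots,Z_L$ that cover $\{0,1\}^n$, such that $f$ is constant on each set
$Z_i\setminus(Z_1\cup\dots\cup Z_{i-1})$.
\end{defn}

\begin{prop}\label{prop:extract}
Suppose that $f$ is not a parity function and that an encoding of $f$ with input
group $G$ has a Q-Res+S refutation with $L$ applications of~U. Then $f$ has a
$G$-list of length at most~$2L$.
\end{prop}
\begin{proof}
Let the $i$th application of U derive $C_i$ from $C_i\lor l_i$. Then
$l_i\in\{a,\bar a\}$, and $C_i$ contains only $x$-variables. For each $i$ in
turn, and for each coset $\Gamma^+\tau$ in~$\Gamma$, put on the list the set of
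all $\alpha$ that falsify $\sigma(C_i)$ for some $\sigma\in\Gamma^+\tau$. This
set is a $G$-query.

Given $\alpha$, extend it to a model $\beta$ of~$\phi$. Then
$\beta(a)\ne f(\alpha)$. Call a clause \emph{good} if $\beta$ satisfies all its
images under~$\Gamma$. The clauses of $\phi$ are good, R and S preserve
goodness, and the empty clause is not good. So the first clause that is not good
is some~$C_i$, and the first query containing $\alpha$ belongs to this $i$ and
some coset $\Gamma^+\tau$. Take $\sigma$ in this coset such that $\alpha$
falsifies $\sigma(C_i)$. Since $C_i\lor l_i$ is good, $\beta$ satisfies
$\sigma(l_i)=\tau(l_i)$. Hence the query determines~$f(\alpha)$.
\end{proof}

The group of a list can be changed in both directions.

\begin{prop}\label{prop:change}
Suppose that $f$ has a $G$-list of length~$L$, that $H$ has index $\iota$
in~$G$, and that $H\le H'\le\Sym_n$. Then $f$ has an $H'$-list of length at
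most~$\iota L$.
\end{prop}
\begin{proof}
Splitting every $G$-query into $\iota$ many $H$-queries gives an $H$-list
$Z_1,Z_2,\dots$. Replace each $Z_i$ by the union $Z_i'$ of its images
under~$H'$. If $Z_i'$ is the first new query containing~$\alpha$, then some image
$\alpha'$ of $\alpha$ lies in $Z_i$ and in no earlier~$Z_j$. So $i$ determines
$f(\alpha')=f(\alpha)$.
\end{proof}

This will allow us to work with products of particularly simple groups. A
\emph{grid} is a set of variables arranged in $d$ rows of length~$b$. Its group
$W$ consists of all permutations that map rows to rows. A variable left free by
a restriction is \emph{relevant} for a set $Z$ of assignments if the restricted
indicator function of $Z$ depends on it.

\begin{defn}
A \emph{$(t,p)$-restriction} of a grid is a random restriction with exactly $t$
free variables, numbered $1,\dots,t$, such that for every $W$-query $Z$ and any
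$q$ of these numbers, the corresponding variables are all relevant for $Z$ with
probability at most~$p^q$.
\end{defn}

\begin{prop}\label{prop:grid}
Let $1\le t\le\min(b,d)$. A grid with $d$ rows of length $b$ has a
$(t,p)$-restriction for each of the values
\[
 \text{(i) } p=\frac{2t}{b},\qquad
 \text{(ii) } p=(b+1)\sqrt{\frac{2}{\lfloor d/t\rfloor}}.
\]
\end{prop}
\begin{proof}
A subcube allows an interval of weights in each row. An assignment belongs to
the corresponding $W$-query $Z$ if and only if the rows can be matched with
these $d$ intervals so that the weight of each row lies in its interval.

(i) Choose $v_1,\dots,v_t\in\{0,\dots,b-1\}$ uniformly and independently. For
$i\le t$, row $i$ gets $v_i$ ones and one free variable. All other variables are
set to~$0$.

If fewer than $d-t$ intervals contain~$0$, the restriction is disjoint from $Z$
and nothing is relevant. Otherwise, since the intervals containing $0$ are
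nested, any matching can be rearranged so that the $d-t$ shortest of them go to
the rows $t+1,\dots,d$. The $i$th free variable is then relevant only if one of
the other $t$ intervals contains exactly one of $v_i$ and $v_i+1$. This confines
$v_i$ to a set of at most $2t$ values that depends only on~$Z$.

(ii) Let $M=\lfloor d/t\rfloor$. We may assume $M\ge2$, as otherwise $p>1$. For
$j=1,\dots,t$, choose an integer $v_j$ with $(t-j)M\le v_j<(t-j+1)M$ uniformly
and independently. Column $j$ gets ones in the first $v_j$ rows and a free
variable $z_j$ in the next row. All other variables are set to~$0$. Put $v_0=d$
and $z_0=0$, and $v_j=z_j=0$ for $t<j\le b+1$.

Since $v_1>\dots>v_t$, exactly $v_j+z_j$ rows have weight at least~$j$. Let
$c_{ij}$ be the number of intervals contained in $\{i,\dots,j-1\}$. By Hall's
theorem, the assignment lies in $Z$ if and only if
\[
 (v_i+z_i)-(v_j+z_j)\ge c_{ij}
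\]
for all $0\le i<j\le b+1$. Such an inequality can depend on the free variables
only if $v_i-v_j-c_{ij}\in\{-1,0\}$. In this case we call $\{i,j\}$ \emph{tight}.

If $q$ given free variables are relevant, then each of their indices forms a
tight pair with some partner. There are at most $(b+1)^q$ choices of partners.
Fix one, and take a spanning forest of the graph formed by these pairs. Root
each tree at an index that is not among the given ones, if there is such an
index. No given index is isolated, so at least $q/2$ of them are not roots.
Reveal the $v_j$ from the roots outwards. Each given index other than a root
forms a tight pair with its parent with conditional probability at most~$2/M$.
The total probability is thus at most $(b+1)^q(2/M)^{q/2}$.
\end{proof}

\begin{prop}\label{prop:product}
Let $f$ be $\delta$-central and $p\le1$. Consider disjoint grids with at most
$\delta n$ variables in total, the $j$th of which has a $(t_j,p)$-restriction,
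and let $D=\sum_jt_j$. If $H\le\Sym_n$ maps each grid onto itself and rows to
rows, then every $H$-list for $f$ has length at least $(4p)^{-D/2}$.
\end{prop}
\begin{proof}
By Prop.~\ref{prop:change}, we may assume that $H$ is the direct product of the
groups of the grids and the full symmetric group on the other variables. Every
query is then a product of queries for the factors.

Let $w$ be a jump with $\delta n\le w\le(1-\delta)n$. Restrict the grids
independently, and assign the variables outside the grids so that altogether
$w-\lfloor D/2\rfloor$ variables are set to~$1$. The bounds on $w$ make this
possible. A variable that is relevant for a query is relevant for the
corresponding factor. So a fixed query has at least $D/2$ relevant variables
with probability at most $2^Dp^{D/2}$. If the list were shorter than claimed,
some outcome $\rho$ would leave every query with fewer than $D/2$ relevant
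variables.

Let $Z$ be the first query that meets the subcube of~$\rho$. Then $f$ is
constant on their intersection. Fix the relevant variables as in some point of
this intersection. The resulting subcube lies inside the intersection. As fewer
than $D/2$ of the $D$ free variables were fixed, it contains points of weight
$w$ and of weight $w+1$, a contradiction.
\end{proof}

\section{Permutation Groups}\label{sec:groups}

For $k\ge4$, call a group \emph{$k$-small} if none of its subgroups maps onto an
alternating group $\Alt_m$ with $m>k$. Subgroups and quotients inherit this
property. We need two results of Mar\'oti~\cite{Mar}.
\begin{itemize}
\item A permutation group of degree $m$ without alternating composition factors
  of degree greater than $k\ge4$ has order at most $(k!)^{(m-1)/(k-1)}$. In
  particular, a $k$-small group of degree $m$ has order at most~$k^m$.
\item A primitive group of degree $d$ that does not contain $\Alt_d$ has order
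  less than $50\,d^{\sqrt d}$.
\end{itemize}

Babai and Pyber~\cite{BP} proved that a group of degree $n$ without alternating
composition factors of degree greater than $k$ has $2^{\Omega(n/k)}$ orbits on
$\{0,1\}^n$. Enumerating the orbits gives a list, but a single query may contain
exponentially many of them. We show that for $k$-small groups with $k$ up to
about $\sqrt n$, lists for central functions nevertheless obey the same bound.

\begin{prop}\label{prop:small}
For every $\delta>0$ there are $\varepsilon>0$ and $k_0\ge4$ such that the
following holds for $k_0\le k\le\varepsilon\sqrt n$. If $G\le\Sym_n$ is $k$-small
and $f$ is $\delta$-central, then every $G$-list for $f$ has length at least
$2^{\varepsilon n/k}$.
\end{prop}
\begin{proof}
Choose an integer $\lambda\ge256/\delta$ such that
$50\,d^{\sqrt d+1}\le2^{\delta d/256}$ for all $d\ge\lambda$. We take $k_0$ large
and $\varepsilon$ small in terms of $\lambda$ and~$\delta$.

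For each orbit of $G$ on the variables, fix a maximal chain of block systems,
with block sizes $1=b_0<b_1<\dots<b_h$, where $b_h$ is the size of the orbit. The
stabilizer of a block of size $b_j$ acts primitively on the blocks of size
$b_{j-1}$ inside it. We divide the orbit into \emph{cells} or into grids,
according to the first of the following cases that applies.
\begin{enumerate}
\item If $b_h\le\lambda^3k$, the orbit is one cell.
\item If some $j$ has $b_{j-1}\le\lambda^3k$ and $d:=b_j/b_{j-1}>\lambda k$, the
  blocks of size $b_{j-1}$ are cells. The primitive group of degree $d$ does not
  contain~$\Alt_d$. If there are $m$ blocks of size~$b_j$, the group induced on
  the $md$ cells therefore has order at most
  \[
   k^m\bigl(50\,d^{\sqrt d}\bigr)^m\le2^{\delta md/256}.
  \]
\item Otherwise, let $b$ be the largest block size with $b\le\lambda^2k$, and
  let $bd$ be the smallest block size with $bd\ge\lambda b$. It exists because
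  case~1 fails. Because case~2 fails, we have
  \[
   \lambda\le b,d\le\lambda^2k<bd.
  \]
  The blocks of size $bd$ are grids, with the blocks of size $b$ as rows. We
  call them \emph{thick} if $\min(b,d)\ge\lambda\log k$, and \emph{thin}
  otherwise.
\end{enumerate}

One of the three kinds of pieces, namely cells, thick grids or thin grids,
covers at least $n/3$ variables. Let $N$ be the number of pieces of this kind,
let $H$ be the subgroup of $G$ that maps each of them onto itself, and let
$\iota$ be its index. We now specify grids with $(t,p)$-restrictions for a
common~$p$. If $D^*$ is their total number of free variables and
$E=D^*\log\frac1{4p}$, we claim that
\begin{equation}\label{eq:gain}
 E\ge\frac{n}{96\lambda^3k}\quad\text{and}\quad\log\iota\le\frac{\delta E}{8}.
\end{equation}
\begin{itemize}
\item \emph{Cells.} Here $N\ge n/(3\lambda^3k)\ge16$ and
  $\log\iota\le\delta N/256$. Form $\lfloor N/16\rfloor$ grids with a single row,
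  each the union of $16$ cells. Prop.~\ref{prop:grid}(i) applies with $t=1$ and
  $p=1/8$. So $E\ge N/32$, which gives~\eqref{eq:gain}.
\item \emph{Thick grids.} Here $\log\iota\le N\log k$. Use
  Prop.~\ref{prop:grid}(i) with $t=\lfloor\min(b,d)/16\rfloor$ and $p=1/8$. Each
  grid contributes at least $\min(b,d)/32$ to~$E$. This is at least
  $bd/(32\lambda^2k)$ and at least $(\lambda\log k)/32$, which
  gives~\eqref{eq:gain}.
\item \emph{Thin grids.} Again $\log\iota\le N\log k$. We have
  $\max(b,d)>\lambda k/\log k$. Take $t=\lambda$, and use
  Prop.~\ref{prop:grid}(i) if $b\ge d$ and (ii) if $b<d$. For $k\ge k_0$, both
  values are at most $p:=k^{-1/4}/4$. So $E=(\lambda N\log k)/4$. A thin grid has
  at most $\lambda^3k\log k$ variables, which gives~\eqref{eq:gain}.
\end{itemize}

Each of these grids has at most $\lambda^4k^2\le\delta n/2$ variables. Sort them
by decreasing proportion of free variables, and keep the longest initial segment
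with at most $\delta n$ variables. It contains all the grids or at least
$\delta n/2$ variables, so it has at least $\delta D^*/2$ free variables. By
Props.~\ref{prop:change} and~\ref{prop:product}, the length $L$ of a $G$-list
satisfies $\iota L\ge2^{\delta E/4}$. With~\eqref{eq:gain}, we get
$L\ge2^{\delta E/8}\ge2^{\varepsilon n/k}$.
\end{proof}

\section{Symmetries of Encodings}\label{sec:enc}

It remains to show that input groups are $k$-small for a suitable~$k$. For
circuits of small fan-in, this holds whatever their size.

\begin{prop}\label{prop:circuit}
The input group of a circuit encoding of fan-in $k\ge2$ is $2k$-small.
\end{prop}
\begin{proof}
We first recover the circuit from the clauses. Give the $x_i$ depth~$0$, and
give $y_j$ the least positive depth that exceeds the depths of its arguments.
Let $V_i$ be the set of variables of depth at most~$i$. For $y_j\notin V_i$,
consider the clauses that contain the variable $y_j$ and otherwise only
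variables from~$V_i$. They all belong to~$\phi_j$. They force a value of $y_j$
under every assignment to $V_i$ if and only if $g_j$ depends only on~$V_i$, that
is, if and only if $y_j\in V_{i+1}$. By induction, symmetries preserve depth.
Since $y_j$ is the unique deepest variable in each clause of~$\phi_j$, a
symmetry maps the arguments of a gate to the arguments of its image. It also
fixes the variable~$y_s$, the only one that shares a clause with~$a$.

Suppose that a symmetry permutes the variables with order a power of a prime
greater than~$k$. It fixes~$y_s$, hence each argument of~$y_s$, and so on, and in
the end every~$x_i$. So no prime greater than $k$ divides the order of the input
group. The claim follows because there is a prime between $k$ and~$2k$.
\end{proof}

For propagating encodings we use the following fact~\cite[Thm.~5.2A]{DM}. Let
$|M|\ge10$ and $1\le r\le|M|/4$, and let $K\le\Alt(M)$ have index less than
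$\binom{|M|}{r}$. Then $K$ leaves a set $T$ with $|T|<r$ invariant and contains
$\Alt(M\setminus T)$. We call $T$ the \emph{support} of~$K$. It is unique,
because $M\setminus T$ is the largest orbit of~$K$.

The next proposition turns an abstract alternating quotient into an alternating
group on actual variables, next to an invariant set of prescribed size. The case
distinction in its first step is modeled on Babai's affected and unaffected
points~\cite{Bab}; see also~\cite{Pag} for alternating factors of linear degree.

\begin{prop}\label{prop:natural}
Fix $\delta,\varepsilon>0$, let $n$ be large, and put
$m=\lfloor\varepsilon\sqrt n\rfloor$ and $u=\lfloor m/20\rfloor$. Let $w$ be an
integer with $\delta n\le w\le(1-\delta)n$. If a subgroup of $G\le\Sym_n$ maps
onto $\Alt_m$, then there are disjoint sets $A,B$ of sizes $2u$ and $w-u$, and a
subgroup of $G$ that leaves both invariant and induces $\Alt(A)$ on~$A$.
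\end{prop}
\begin{proof}
We will repeatedly have a group $H$ acting on a set $\Delta$ of at most $n$
points, together with a surjective homomorphism $\pi\colon H\to\Alt(M)$, where
$|M|\ge m/10$. We then replace $H$ by a minimal subgroup on which $\pi$ is
surjective. As $n<\binom{|M|}{3}$, the image under $\pi$ of the stabilizer of
$v\in\Delta$ has a support $T(v)$ with at most two elements. We have
$T(hv)=\pi(h)T(v)$ for $h\in H$. By minimality, $T(v)$ is empty only if $H$
fixes~$v$.

\emph{Step 1: a subgroup of $G$ induces the alternating group on a set $A_0$ with
$m-4\le|A_0|\le m$.} Start with the given subgroup, acting on all $n$ points.
Make it minimal and take a point $v$ that it moves. If $T(v)$ has two elements,
remove one of them from $M$ and replace $H$ by the preimage of the new
$\Alt(M)$. The supports now divide the orbit of $v$ into parts $\Delta_i$
($i\in M$) with $h\Delta_i=\Delta_{\pi(h)i}$.

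Let $K_i$ be the pointwise stabilizer of~$\Delta_i$. Then $\pi(K_i)$ is a normal
subgroup of the simple group $\Alt(M\setminus\{i\})$. If it is trivial, the
permutation group induced on $\Delta_i$ by its setwise stabilizer maps onto
$\Alt(M\setminus\{i\})$, and we restart with this group. Its degree is at most
$|\Delta|/|M|$, and its subgroups lift to subgroups of~$G$. A second restart is
impossible, as it would give a group of degree at most $n/(m-3)^2=O(1)$ that maps
onto an alternating group of degree at least $m-4$. So we may assume that
$|M|\ge m-3$ and that $\pi(K_i)=\Alt(M\setminus\{i\})$ for one~$i$, and by
conjugation for all~$i$.

Let $I\subseteq M$ have five elements, and let $H_I$ be the preimage
of~$\Alt(I)$. For $l\notin I$, the group $K_l\cap H_I$ is normal in $H_I$ and maps
onto~$\Alt(I)$. If two normal subgroups map onto~$\Alt(I)$, then so does their
intersection, because it contains their commutator and $\Alt(I)$ is perfect.
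Hence every element of $\Alt(I)$ has a preimage that fixes all $\Delta_l$ with
$l\notin I$ pointwise.

Fix $o\in M$ and $v\in\Delta_o$. Divide $M\setminus\{o\}$ into pairs, omitting at
most one element. For a pair $\{i,j\}$, choose five-element sets
$I\supseteq\{o,i\}$ and $J\supseteq\{o,j\}$ with $I\cap J=\{o\}$, and preimages $g$
for $I$ and $h$ for $J$ as above with $\pi(g)o=i$ and $\pi(h)o=j$. We compute on
the union of the~$\Delta_l$. Let $\tau$ exchange $z$ and $gz$ for all
$z\in\Delta_o$. Then $g$ agrees with $\tau$ on all points moved by~$h$, so
\[
 ghg^{-1}h^{-1}=\tau\cdot h\tau h^{-1}.
\]
The second factor exchanges $hz$ and $gz$ for all $z\in\Delta_o$. So this
commutator permutes $v,gv,hv$ cyclically and fixes all $\Delta_l$ with
$l\notin\{o,i,j\}$ pointwise. Let $A_0$ consist of $v$ and the points $gv,hv$ for
all pairs. The commutators act on $A_0$ as $3$-cycles that generate a transitive
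group, and such a group is $\Alt(A_0)$.

\emph{Step 2: construction of~$B$.} Let $H\le G$ be the subgroup just found, let
$M=A_0$, and let $\pi$ be restriction to~$M$. We maintain disjoint $H$-invariant
sets $B$ and $\Delta$ outside $A_0$ with
\[
 |B|\le w-u\le|B|+|\Delta|.
\]
Initially $B$ is empty and $\Delta$ is the complement of~$A_0$. One round
proceeds as follows.

Make $H$ minimal, choose $J\subseteq M$ with $\lceil|M|/2\rceil$ elements, and let
$H'$ be the preimage of $\Alt(M\setminus J)$. Call $v\in\Delta$ \emph{light} if
$T(v)$ is empty or meets~$J$. Within an orbit of~$H$, all subsets of $M$ of the
appropriate size occur equally often as supports. So at least half of $\Delta$
is light. Since $H'$ fixes $J$ pointwise, it also follows that the light points
fall into orbits of $H'$ of size at most $\max(1,2|\Delta|/|M|)$.

If $w-u-|B|\ge|\Delta|/2$, add to $B$ all points of $\Delta$ that are not light.
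In either case, the light points suffice to fill $B$ up to size $w-u$. Add their
orbits one at a time as long as $|B|\le w-u$. The first orbit that does not fit
is the new~$\Delta$. If there is none, then $|B|=w-u$ and the new $\Delta$ is
empty. Replace $H$ by $H'$ and $M$ by $M\setminus J$.

After three rounds, $|M|\ge m/10$ still holds, and
$|\Delta|\le\max(1,n(20/m)^3)=1$. A single point fails to fit only if $|B|=w-u$,
so $B$ has the required size. Choose $A\subseteq M$ with $2u$ elements and take
the preimage of~$\Alt(A)$.
\end{proof}

We can now view unit propagation as a symmetric circuit and apply a support
argument of the kind used in~\cite{DGS,AD,DW}.

\begin{prop}\label{prop:prop}
For all $\delta,\varepsilon>0$ there is $c>0$ such that the following holds for
large~$n$. If a propagating encoding of a $\delta$-central function has size at
most $2^{c\sqrt n}$, then its input group is
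$\lfloor\varepsilon\sqrt n\rfloor$-small.
\end{prop}
\begin{proof}
Suppose that the input group is not $\lfloor\varepsilon\sqrt n\rfloor$-small.
Apply Prop.~\ref{prop:natural} to a jump $w$ between $\delta n$ and
$(1-\delta)n$, and let $\Lambda\le\Gamma^+$ be the preimage of the resulting
subgroup. For $Y\subseteq A$, assign $a=f_w$, and assign $x_i=1$ if
$i\in B\cup Y$ and $x_i=0$ otherwise. Say that the literals made true in this
way are \emph{set at time~$0$}. A literal $l$ is set at time $t+1$ if it is set
at time~$t$, or if for some clause $C\ni l$ the complements of all other literals
of $C$ are set at time~$t$. A \emph{conflict} occurs if the complements of all
literals of some clause are eventually set. For $|Y|=u$ there is a conflict,
because the encoding is propagating. For $|Y|=u+1$ there is none, because the
assignment extends to a model.

These conditions describe a circuit of AND and OR gates with input~$Y$. For each
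time, up to a sufficiently large bound, it has a gate for every literal over the
variables of $\phi$ and for every pair $l\in C$. It ends with a gate for every
clause and an output gate that reports a conflict. The group $\Lambda$ acts on
this circuit by automorphisms, with orbits of size at most~$2|\phi|$.

Let $r=\lfloor u/2\rfloor$. For small enough $c$ we have $2|\phi|<\binom{2u}{r}$.
Then the stabilizer of a gate $\gamma$ induces a subgroup of $\Alt(A)$ with a
support $T(\gamma)$ of size less than~$r$. Hence the value of $\gamma$ depends
only on $|Y|$ and $Y\cap T(\gamma)$. We claim that $\gamma$ even has the same
value at any $Y,Y'$ with sizes in $\{u,u+1\}$ that agree on~$T(\gamma)$.

A gate at time $0$ is constant, or it is a literal of some $x_i$ with $i\in A$
and has support~$\{i\}$. So the claim holds there. Suppose that an OR gate
$\gamma$ is true at $Y$ because of its predecessor~$\gamma'$. Since
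$T(\gamma)\cup T(\gamma')$ has fewer than $u$ elements, there is a set $Y''$ of
size $|Y'|$ that agrees with $Y$ on it. By induction $\gamma'$ is true at~$Y''$.
So $\gamma$ is true at~$Y''$, and therefore at~$Y'$. The argument for a false AND
gate is the same, and the claim follows.

The output gate has empty support, but it distinguishes the sizes $u$ and $u+1$.
This is a contradiction.
\end{proof}

\section{Short Proofs}\label{sec:upper}

Grids also yield encodings that attain the lower bounds. For
$\alpha\in\{0,1\}^\ell$, let $N_\alpha$ be the clause in all of $x_1,\dots,x_\ell$
that is falsified by~$\alpha$.

\begin{prop}\label{prop:upper}
For $2\le k\le\sqrt n$, there is a circuit encoding of $f$ with fan-in $k$ and
size $2^kn^{O(1)}$ that has a Q-Res+S refutation with $2^{O(n/k)}$ steps.
\end{prop}
\begin{proof}
Cut $x_1,\dots,x_n$ into consecutive rows of length~$k$, with fewer than $k$
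variables left over at the end. Group consecutive rows into at most
$\lceil n/k^2\rceil$ grids with at most $k$ rows each. For every row and
every~$j$, one gate tests whether the row has weight~$j$. For every grid and all
possible $i$ and~$j$, one gate tests whether exactly $i$ of its rows have
weight~$j$. A circuit of fan-in $2$ and polynomial size computes $f$ from the
latter gates and the leftover variables. We encode every gate by its truth
table, with one clause for each assignment to its arguments. The groups of the
grids then extend to symmetries.

Call two strings in $\{0,1\}^\ell$ \emph{equivalent} if they differ by
permutations within rows and permutations of complete rows within grids. The
clauses $N_\alpha$ of equivalent strings are mapped to each other by symmetries.
There are at most $\binom{2k}{k}\le4^k$ multisets of weights for the complete
rows of a grid. So for each $\ell$ there are at most
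$4^{k\lceil n/k^2\rceil}2^k=2^{O(n/k)}$ classes. We derive $N_\alpha$ for one
$\alpha$ in each class.
\begin{itemize}
\item For $\ell=n$, evaluate the circuit on~$\alpha$. Of the clauses
  $(a\lor y_s)$ and $(\bar a\lor\bar y_s)$, take the one whose $y_s$-literal is
  false. Remove the gate variables from last to first by~R, using the clauses
  that justify their values. This gives $N_\alpha\lor a$ or $N_\alpha\lor\bar a$,
  and U gives~$N_\alpha$.
\item For $\ell=n-1,\dots,0$, obtain $N_{\alpha0}$ and $N_{\alpha1}$ by S from the
  representatives of their classes, and then $N_\alpha$ by~R.
\end{itemize}
For $\ell=0$ we get the empty clause. The number of steps is
$n^{O(1)}2^{O(n/k)}$, which is $2^{O(n/k)}$ because $n/k\ge\sqrt n$.
\end{proof}

An encoding that is not required to be propagating can guess a sorting
permutation. Its refutation then reduces to Krishnamurthy's argument for the
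pigeonhole principle~\cite{Kri}.

\begin{prop}\label{prop:guess}
There is an encoding of $f$ of size $O(n^3)$ that has a Q-Res+S refutation with
$O(n^4)$ steps.
\end{prop}
\begin{proof}
Let $l_w\in\{a,\bar a\}$ express $a\ne f_w$. The inner variables are $q_w$ and
$p_{ij}$, for $0\le w\le n$ and $1\le i,j\le n$. The clauses are:
\begin{itemize}
\item $Q=(q_0\lor\dots\lor q_n)$ and $F_w=(\bar q_w\lor l_w)$;
\item $P_j=(p_{1j}\lor\dots\lor p_{nj})$;
\item $(\bar p_{ij}\lor\bar p_{ij'})$ for $j\ne j'$;
\item $E_{wij}=(\bar q_w\lor\bar p_{ij}\lor x_i)$ for $j\le w$, and\\
  $E_{wij}=(\bar q_w\lor\bar p_{ij}\lor\bar x_i)$ for $j>w$.
\end{itemize}
The $p_{ij}$ must form a permutation matrix, and $q_w$ can be true exactly when
the input has weight~$w$. So this is an encoding of~$f$. Every permutation of
the indices $i$ is a symmetry.

Clauses below may come out smaller than indicated, in which case steps on a
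missing literal are skipped. Let $\alpha=1^w0^{n-w}$ and $v\ne w$. If $v>w$, let
$i_1,\dots,i_m$ be $1,\dots,w$ and let $j_1,\dots,j_{m+1}$ be $1,\dots,w+1$. If
$v<w$, let these sequences be $w+1,\dots,n$ and $w,\dots,n$. For $h=m,\dots,0$ we
derive
\[
 D_h=N_\alpha\lor\bar q_v\lor\bar p_{i_1j_1}\lor\dots\lor\bar p_{i_hj_h}
\]
from $P_j$, where $j=j_{h+1}$. The literal $p_{ij}$ is resolved away
\begin{itemize}
\item with $E_{vij}$, if $i\notin\{i_1,\dots,i_m\}$;
\item with $(\bar p_{ij}\lor\bar p_{ij_g})$, if $i=i_g$ and $g\le h$;
\item with the image of $D_{h+1}$ under the exchange of $i$ and $i_{h+1}$, if
  $i=i_g$ and $g>h$.
\end{itemize}
This takes $O(n^2)$ steps for each pair $v,w$. Resolving $Q$ with $F_w$ and with
the clauses $D_0$ for all $v\ne w$ gives $N_\alpha\lor l_w$, and U
gives~$N_\alpha$. We finish as in Prop.~\ref{prop:upper}, now with one class for
each length and weight.
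\end{proof}

\section{Consequences}\label{sec:cons}

Putting the pieces together gives the bounds announced in
Section~\ref{sec:intro}.

\begin{prop}\label{prop:main}
For every $\delta>0$ there are $c,C>0$ such that the following holds in Q-Res+S
for all large $n$ and all $\delta$-central symmetric functions $f$ of $n$
variables other than the parity functions.
\begin{enumerate}
\item Let $2\le k\le c\sqrt n$. Every refutation of a circuit encoding of $f$
  with fan-in $k$ applies U at least $2^{cn/k}$ times. Some such encoding has a
  refutation with at most $2^{Cn/k}$ steps.
\item Every refutation of a propagating encoding of $f$ of size at most
  $2^{c\sqrt n}$ applies U at least $2^{c\sqrt n}$ times. Some propagating
  encoding of size at most $2^{C\sqrt n}$ has a refutation with at most
  $2^{C\sqrt n}$ steps.
\end{enumerate}
\end{prop}
\begin{proof}
Take $\varepsilon$ and $k_0$ from Prop.~\ref{prop:small}. The input group is
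$k_0k$-small in the first case, by Prop.~\ref{prop:circuit}, and
$\lfloor\varepsilon\sqrt n\rfloor$-small in the second, by Prop.~\ref{prop:prop}.
The lower bounds follow from Props.~\ref{prop:extract} and~\ref{prop:small}. The
upper bounds are given by Prop.~\ref{prop:upper}, with $k=\lfloor\sqrt n\rfloor$
in the second case.
\end{proof}

The only property of R used in Prop.~\ref{prop:extract} is that it is
propositionally sound. The lower bounds therefore persist if we also allow
resolution over universal variables, or any other propositionally sound
inference of non-tautological clauses.

With circuits of bounded fan-in, majority and divisibility of the weight by any
fixed $m\ge3$ need $2^{\Omega(n)}$ steps. So does the function that differs from
parity only at the point $(1,\dots,1)$, while parity itself needs $O(n)$ steps.
For bounded fan-in we can also treat functions that are not central. Once the
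circuit may be chosen freely, the parity functions are the only symmetric
functions for which S can give more than a quasi-polynomial gain.

\begin{prop}
Fix $k\ge2$, and let $f$ be symmetric and neither constant nor a parity
function. If a circuit encoding of $f$ with fan-in $k$ has a Q-Res+S refutation
with $L$ steps, then some circuit encoding of $f$ with fan-in~$2$ has a Q-Res
refutation with $(nL)^{O(\log n)}$ steps.
\end{prop}
\begin{proof}
Choose a jump $w$ for which $r=\min(w,n-w)$ is maximal. We first show that
$r=O(\log(nL))$, and for this we may assume that $r$ is large.

By~\cite{BCP}, a primitive group of degree $d$ has order $d^{O(1)}$ if the
degrees of its alternating composition factors and the dimensions of its
classical composition factors are bounded. This applies to $2k$-small groups,
because classical groups of large dimension involve large alternating groups.
We deduce that some set $J$ of variables with $r/2\le|J|\le r$ has only
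$n^{O(1)}$ images under the input group~$G$. If all orbits have size at most~$r$,
a union of orbits will do. Otherwise some maximal chain of block systems has
consecutive block sizes $b\le r<b'$, and we take the union of
$\lfloor r/b\rfloor$ blocks of size $b$ inside one block of size~$b'$.

Let $G'$ be the group induced on $J$ by its setwise stabilizer. It is
$2k$-small. By Props.~\ref{prop:extract} and~\ref{prop:change}, $f$ has a list of
length $n^{O(1)}L$ for the product of $G'$ with the symmetric group on the other
variables. Assign these other variables so that $w-\lfloor|J|/2\rfloor$ of them
are~$1$. What remains is a $G'$-list for a $\frac13$-central function on~$J$.
Prop.~\ref{prop:small} gives $n^{O(1)}L\ge2^{\Omega(r)}$, as claimed.

The function $f$ is constant on the weights $r+1,\dots,n-r$. It is therefore
computed by the decision tree that reads the variables in order and stops early
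once it has seen at least $r+1$ ones and at least $r$ zeros. This tree has
$n^{O(r+1)}$ nodes. Build the disjunction of its accepting paths from negations
and binary AND and OR gates, with the usual clauses. At each leaf, unit
propagation determines the output from the variables read. Retracing the
propagation with R and then applying U gives a clause falsified at that leaf.
Resolving these clauses along the tree completes a refutation with $n^{O(r+1)}$
steps.
\end{proof}

Our arguments concern symmetries of the whole formula, used through the rule~S.
We leave open whether the same bounds hold for the symmetry breakers
of~\cite{KS}, for recomputed symmetries~\cite{BB}, or for local
symmetries~\cite{SSS}.

\end{document}
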